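# A Wilks Theorem for the Tilting Distance in Shape-Constrained Deconvolution with Ordinary Smooth Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A deconvolution kernel estimator can be given a prescribed shape on an interval $\mathcal I$ by tilting, that is, by reweighting the data. The least distance $\widehat D$ through which the data must be tilted can be used to test for that shape. We ask how many degrees of freedom this operation uses up. We treat ordinary smooth errors of order $\alpha$, kernels whose Fourier transform vanishes to order $s$ at the ends of its support $[-1,1]$, and a polynomial range of bandwidths $h$, under smoothness, positivity and moment conditions and with negligible bias. For a constant regression mean, or a density that is constant on $\mathcal I$, the answer is the Nyquist number $d=|\mathcal I|/(\pi h)$. If $s<2\alpha+2$ then $2\widehat D$, rescaled by an explicit factor in the regression case, has the same normal limit as $\chi^2_d$. This law does not depend on the error distribution, the form of the kernel or the power divergence used. It is the same for monotonicity, unimodality, convexity and (for positive curves) log-concavity. For monotonicity we show that it fails when $s>2\alpha+2$, and we find the local detection rate of the chi-squared test when $s<2\alpha+2$. We also show that, when $s\le\alpha+1$, the monotonized estimator of a constant regression mean is root-$n$ consistent inside $\mathcal I$, up to a logarithmic factor.

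KEYWORDS. Degrees of freedom; Empirical likelihood; Errors in variables; Hypothesis testing; Kernel methods; Monotone function; Prolate spheroidal functions; Shape constraint; Wilks phenomenon.

## 1 Introduction

When an exposure $X$ is recorded with error, one often wishes to know whether its density $f_X$, or the mean $g(X)$ of a response, has a particular shape. The hardest cases to judge lie on the edge of the hypothesis. For example, if the exposure has no effect then $g$ is constant, and hence monotone, but a deconvolution estimator of $g$ will oscillate. Carroll, Delaigle and Hall (2011), henceforth CDH, proposed reweighting the data until the estimator has the required shape, and using the size $\widehat D$ of the reweighting as a test statistic. They bounded $\widehat D$ by $O_p(n)$ in general, and by $o_p(n)$ when the constraint holds strictly. They calibrated the test by the bootstrap, and in their Remark 11 they set aside the case of a constant $g$ as problematic.

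In this paper we ask how many degrees of freedom tilting uses up in that case. There is no obvious count. The constraint consists of a continuum of inequalities, possibly nonconvex. It is imposed on an entire function, whose values on $\mathcal I$ determine it everywhere and whose noise is strongly coloured by deconvolution. Nevertheless, for ordinary smooth errors and negligible bias, and under the regularity conditions of section 3.1, the count is $|\mathcal I|/(\pi h)$. We prove a chi-squared approximation with this number of degrees of freedom, under a condition on the kernel that is sharp for monotonicity, apart from one boundary value. The approximation gives critical points without resampling. Its proof also shows that tilting can improve the convergence rate at a constant curve by a power of $n$.

In the error-free case, tilting under shape constraints was developed by Hall and Huang (2001). Du *et al.* (2013) extended it to several predictors and constraints, with theory for a bootstrap test. Chi-squared approximations with diverging degrees of freedom were obtained by Fan *et al.* (2001) for generalized likelihood ratios, where the count involves the kernel, and by Hjort *et al.* (2009) for empirical likelihood with many equality constraints. Related normal limits under convex constraints in Gaussian models are due to Goldstein *et al.* (2017) and Han *et al.* (2022). Root-$n$ behaviour of the Grenander estimator on flat regions was studied by Carolan and Dykstra (1999).

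With measurement error, Meister (2009) tested for local monotonicity. Schmidt-Hieber *et al.* (2013) developed multiscale statistics whose critical points are simulated for the given error law. Benjrada *et al.* (2026) found the null limit of a test for a decreasing density. Their result needs errors of order $\alpha<1/2$, which excludes the Laplace law. Their limit depends on unknown quantities, and they note that a least favourable hypothesis is not available for their test. Our results allow every $\alpha\ge0$ and, for densities, give a pivotal limit and a least favourable case. We know of no earlier limit law for the tilting distance under measurement error.

The count $|\mathcal I|/(\pi h)$ is the classical dimension of the signals that are nearly limited in both time and frequency (Landau and Pollak, 1962). We use a quantitative form of that result due to Karnik *et al.* (2021). Our main task is to show that a constraint as weak as piecewise monotonicity removes almost all of these dimensions.

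## 2 Methodology

### 2.1 Model and tilted estimator

We observe $n$ independent copies of $W$ in the density problem, or of $(W,Y)$ in the regression problem, where

$$W=X+U,\qquad Y=g(X)+\epsilon. \tag{2.1}$$

Here $X$, $U$ and $\epsilon$ are independent, $E(\epsilon)=0$, $E(\epsilon^2)=\sigma^2$, and the characteristic function $\phi_U$ of $U$ is known. Given a kernel $K$ with Fourier transform $\phi_K$, and a nonrandom bandwidth $h$, put $K_h=h^{-1}K(\cdot/h)$ and

$$m(t)=\frac{\phi_K(ht)}{\phi_U(t)},\qquad L(x)=\frac1{2\pi}\int e^{-itx}m(t)\,dt,\qquad \widehat f_X(x)=\frac1n\sum_{j=1}^nL(x-W_j).$$

This is the estimator of Carroll and Hall (1988) and Stefanski and Carroll (1990).

We treat the two problems together. In the density problem put $\theta=f_X$, $Y_j\equiv1$ and $B\equiv1$. In the regression problem put $\theta=g$ and $B=\widehat f_X$. For a probability vector $p$, the tilted estimator of CDH is

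$$\widehat\theta(x\,|\,p)=B(x)^{-1}\sum_{j=1}^np_jY_jL(x-W_j). \tag{2.2}$$

In regression, uniform weights give the estimator of Fan and Truong (1993).

For $0\le\rho\le1$, the distances used by CDH can be written as

$$D_\rho(p)=\sum_{j=1}^n\Gamma(np_j-1),\qquad \Gamma(0)=\Gamma'(0)=0,\quad \Gamma''(v)=(1+v)^{\rho-2}. \tag{2.3}$$

Let $\mathcal S$ be the class of functions on a compact interval $\mathcal I$ that have the required shape. Call $p$ *feasible* if $\widehat\theta(\cdot\,|\,p)\in\mathcal S$, and let $\widehat D$ be the infimum of $D_\rho(p)$ over feasible $p$. We write $\widehat p$ for any feasible vector with $D_\rho(\widehat p)\le\widehat D+1$, for example a minimizer.

### 2.2 Hypothesis testing

Put $d=|\mathcal I|/(\pi h)$, and let $\chi^2_{d,\alpha_0}$ be the upper $\alpha_0$-level point of the $\chi^2_d$ distribution. We suggest rejecting the shape constraint if

$$2\widehat D>\widehat\tau\,\chi^2_{d,\alpha_0}. \tag{2.4}$$

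In the density problem take $\widehat\tau=1$. In regression, take $\widehat\tau=\sum_j(Y_j-\bar Y)^2/\sum_jY_j^2$ to calibrate at a constant $g$, or $\widehat\tau=1$ to calibrate at a $g$ that vanishes on $\mathcal I$.

## 3 Theoretical properties

### 3.1 Introduction and conditions

Theorem 1 gives the limit law and Theorem 2 shows where it fails. Theorems 3 and 4 concern the test (2.4), and Theorem 5 concerns the constrained estimator.

Let $\ell\ge1$ be an integer and let $\|\cdot\|_{(\ell)}$ be the norm of $C^\ell(\mathcal I)$. We refer to the following assumptions as **(3.1)**.

> (a) $\phi_U$ is continuously differentiable, $\phi_U'/\phi_U$ is bounded, and $|\phi_U(t)|\asymp(1+|t|)^{-\alpha}$ on the real line, where $\alpha\ge0$.
>
> (b) $\phi_K(t)=(1-t^2)^sk_0(t)$ for $|t|<1$, and $\phi_K(t)=0$ otherwise. Here $s\ge0$, and $k_0$ is even, Lipschitz and strictly positive on $[-1,1]$, with $k_0(0)=1$.
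>
> (c) The characteristic function of $X$ satisfies $\int|t|^\ell|\phi_X(t)|\,dt<\infty$. Also $f_X>0$ on $\mathcal I$, and the density $f_W$ of $W$ is positive everywhere.
>
> (d) In regression, $g$ is bounded, $\sigma^2>0$ and all moments of $\epsilon$ are finite.
>
> (e) For some $\eta>0$ and all large $n$, $h\le n^{-\eta}$ and $nh^{2(\alpha+\ell+1+\eta)}\ge1$.

The lower bound on $h$ is that of CDH. Laplace errors have $\alpha=2$, error-free data have $\alpha=0$, and the customary kernel $\phi_K(t)=(1-t^2)^3$ has $s=3$.

Let $\theta_0$ be the null curve on $\mathcal I$. In regression it is always a constant, $c$. Our first condition on the constraint is that $\theta_0$ can be approached from inside $\mathcal S$.

> **(3.2)** $\mathcal S$ is closed under multiplication by positive constants. There exist $\gamma\in C^\ell(\mathcal I)$ and $\delta_0>0$ such that $\theta_0+\lambda(\gamma+r)\in\mathcal S$ whenever $0<\lambda\le\delta_0$ and $\|r\|_{(\ell)}\le\delta_0$.

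The second says that $\theta_0$ is *flat* for $\mathcal S$.

> **(3.3)** There exist an integer $k$ and a positive $w_0\in C^1(\mathcal I)$ such that, for each $G\in\mathcal S$, $\mathcal I$ can be divided into at most $k$ intervals on each of which $(G-\theta_0)/w_0$ is monotone.

The usual constraints are covered as follows, for $\theta_0\in C^\ell(\mathcal I)$.

| Class $\mathcal S$ | $\ell$ | $\gamma(x)$ | (3.2) holds for | (3.3) holds for |
|---|---|---|---|---|
| Nondecreasing | 1 | $x$ | all $\theta_0\in\mathcal S$ | constants |
| Unimodal, end modes allowed | 1 | $x$ | constants | constants |
| Convex | 2 | $x^2$ | all $\theta_0\in\mathcal S$ | affine $\theta_0$ |
| Positive and log-concave | 2 | $-x^2\theta_0(x)$ | all $\theta_0\in\mathcal S$ | log-affine $\theta_0$, with $w_0=\theta_0$ |

The bias is $\beta=K_h*f_X-\theta_0$ in the density problem, and $\beta=K_h*\{(g-c)f_X\}$ in regression. With $b_n=\|\beta\|_{(\ell)}$, we assume that

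$$\theta=\theta_0\ \text{ on }\mathcal I,\qquad nb_n^2=o(h^{-1/2}). \tag{3.4}$$

**Remark 1.** If $g$ is constant on the real line then $b_n=0$, so no undersmoothing is needed. Otherwise, let $\theta=\theta_0$ on $\mathcal I$ and let $F$ denote $f_X$ or $(g-c)f_X$. Suppose that $|t|^{\ell+q}$ times the Fourier transform of $F$ is integrable, for an integer $q$. Fourier inversion gives $b_n=O(h^q)$ if $\phi_K(t)=1+O(|t|^q)$. When $\theta_0$ is constant, the same bound holds for every $\phi_K$ that is infinitely differentiable near zero, because all derivatives of $F$ vanish on $\mathcal I$.

### 3.2 Distribution of the tilting distance at a flat curve

We distinguish three cases:

- (I) the density problem, with $\tau=1$;
- (II) regression with $g\equiv c$ on the real line, with $\tau=\sigma^2/(\sigma^2+c^2)$;
- (III) regression with $g=0$ on $\mathcal I$, with $\tau=1$.

**Theorem 1.** *Assume* (3.1)–(3.4) *and one of* (I)–(III)*, and let $0\le\rho\le1$. Then $2\widehat D/(\tau d)\to1$ in probability. If in addition $s<2\alpha+2$, then*

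$$\frac{2\tau^{-1}\widehat D-d}{(2d)^{1/2}}\to N(0,1)\quad\text{in distribution,} \tag{3.5}$$

*and the rejection probability of the test* (2.4) *converges to $\alpha_0$.*

The result can be understood as follows. The tilting distance measures changes on the scale of the contaminated data, where the noise is white. The kernel and the error law attach a nonzero multiplier to each frequency in $(-1/h,1/h)$. These multipliers alter the appearance of the estimator, but not the cost of removing its noise. A piecewise monotone curve can conceal very little of that noise, so nearly all of it must be removed.

**Remark 2.** Suppose that $g=c\ne0$ on $\mathcal I$ but $g$ varies elsewhere. Under (3.1)–(3.4), and for $s<2\alpha+2$, the proof still gives a normal limit. Its mean and variance are those of a weighted chi-squared law; see Lemma 3 and (A.15).

Frequencies close to $\pm1/h$ are damped by the kernel. If the damping is strong enough, a slight upward trend can conceal them at little cost. The relevant exponent is

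$$\nu=1-\frac{\alpha+1}{\max(s,\alpha+1)}\in[0,1).$$

Note that $\nu<1/2$ if and only if $s<2\alpha+2$.

**Theorem 2.** *Assume* (3.1)–(3.4) *and one of* (I)–(III)*, with $\ell=1$, $\theta_0$ constant and $\mathcal S$ the nondecreasing functions. If $s>2\alpha+2$ then, for each $\epsilon_1>0$,*

$$P\big(h^{-\nu+\epsilon_1}\le d-2\tau^{-1}\widehat D\le h^{-\nu-\epsilon_1}\big)\to1.$$

*In particular, the ratio in* (3.5) *diverges to $-\infty$.*

Thus measurement error can help. With the kernel $(1-t^2)^3$, the limit (3.5) for monotonicity holds under Laplace errors but fails for error-free data.

### 3.3 Level and power of the test

For densities, flat curves are asymptotically least favourable. Moreover, only the flat part of a monotone density contributes to first order.

**Theorem 3.** *In the density problem, assume* (3.1), (3.2) *and* (3.4).

*(i) The upper limit of the rejection probability of* (2.4) *is at most $\alpha_0$.*

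*(ii) Let $\mathcal S$ be the nondecreasing functions. If $f_X'=0$ on a nondegenerate closed interval $\mathcal F\subseteq\mathcal I$, and $f_X'>0$ on $\mathcal I\setminus\mathcal F$, then $2\pi h\widehat D\to|\mathcal F|$ in probability.*

For a nonconstant density, (3.4) generally calls for a high-order kernel; see Remark 1.

To describe power, let $\Delta$ be infinitely differentiable, with compact support contained in $\{f_X>0\}$. Suppose that $\Delta$ is not nondecreasing on $\mathcal I$ and, in the density problem, that $\int\Delta=0$.

**Theorem 4.** *Let $\theta$ satisfy* (3.1)–(3.4) *and one of* (I)–(III)*, with $\ell=1$, $\theta_0$ constant, $\mathcal S$ the nondecreasing functions and $s<2\alpha+2$. Let the data be generated with $\theta+a_n\Delta$ in place of $\theta$, where $0<a_n\to0$. Then the power of* (2.4) *converges to $\alpha_0$ if $n^{1/2}h^{1/4}a_n\to0$, and to $1$ if $n^{1/2}h^{1/4}a_n\to\infty$.*

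The rate $n^{-1/2}h^{-1/4}$ does not contain the factor $h^{-\alpha}$ that inflates the noise in the estimator. The theorem describes this particular test, and makes no claim of minimax optimality.

### 3.4 Properties of the constrained estimator

CDH showed that, when $g'>0$, the tilted and untilted estimators coincide with probability tending to one. At a constant curve the situation is very different.

**Theorem 5.** *In either problem, assume* (3.1) *and* (3.4)*, with $\ell=1$, $\theta_0\equiv c$ and $\mathcal S$ the nondecreasing functions. There is a constant $C$ such that, for each compact $\mathcal I'$ in the interior of $\mathcal I$,*

$$\sup_{x\in\mathcal I'}\big|\widehat\theta(x\,|\,\widehat p)-c\big|=O_p\big\{(nh^\nu)^{-1/2}(\log n)^C+b_n\big\}.$$

For example, take a constant $g$, Laplace errors, $\phi_K(t)=(1-t^2)^3$ and the conventional bandwidth $h\asymp n^{-1/9}$. Then $\nu=0$ and $b_n=0$. Tilting replaces the usual rate $n^{-2/9}$ by $n^{-1/2}$, up to a logarithmic factor, without any change of bandwidth.

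## 4 Discussion

At a flat curve, the tilting distance counts the frequencies that the kernel lets through on $\mathcal I$. Under our conditions it is, to the order of its fluctuations, insensitive to how they are weighted and to which shape is imposed.

Several questions remain. We have not treated supersmooth errors, data-driven bandwidths, the boundary value $s=2\alpha+2$, or the validity of the bootstrap of CDH. The level statements are pointwise in the null curve, and in regression we do not claim that constants are least favourable. Finally, $d$ grows slowly with $n$, and we have not studied the accuracy of (2.4) in small samples.

## A Appendix

### A.1 Preliminaries

Below, $C$ denotes a positive constant that does not depend on $n$, and "whp" means with probability tending to one. We write $V_n\preceq v_n$ if $V_n=O_p\{v_n(\log n)^C\}$ for some $C$. Sections A.1–A.4 assume (3.1) but not (3.4). They apply without change when the true curve is $\theta+a_n\Delta$, as in Theorem 4, provided that $\beta$ and all expectations are computed under that curve.

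By (3.1)(e), $n^{-1/2}h^{-2}\le h^\eta$. With $A=h^{-\alpha-\ell-1/2}$ we also have $A(nh)^{-1/2}\le h^\eta$, and $\|L^{(l)}\|_2\le CA$ for $l\le\ell$. By (3.1)(d) and (e),

$$h^\eta(\log n)^C\max_j|Y_j|\to0\quad\text{in probability, for every }C.$$

The sequence $\varepsilon_n=\exp\{-(\log n)^2\}$ is smaller than every power of $n^{-1}$ or of $h$.

Put $\xi=1$ in the density problem and $\xi=Y-c$ in regression. Define

$$Z(\kappa)=\frac1n\sum_j(1-E)\,\xi_j\kappa(W_j),\qquad \langle\kappa,\kappa'\rangle=E\{Y^2\kappa(W)\kappa'(W)\}=\int\kappa\kappa'\mu,$$

where $\mu(w)=E(Y^2\,|\,W=w)f_W(w)\asymp f_W(w)$. Expectations here are taken with $\kappa$ and $\kappa'$ held fixed. Let $\langle\cdot,\cdot\rangle_n$ be the empirical version of the inner product, and let $\|\cdot\|$ and $\|\cdot\|_n$ be the associated norms. Since $f_W$ and the conditional moments of $Y$ and $\xi$ given $W$ are bounded, $\|\kappa\|\le C\|\kappa\|_2$ and $\mathrm{var}\,Z(\kappa)\le C\|\kappa\|^2/n$.

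Write $\varphi^{\rm Ft}(t)=\int e^{-itx}\varphi(x)\,dx$. Let $\mathcal H$ be the space of real $L^2$ functions whose transforms vanish outside $[-1/h,1/h]$. An $L^2$-orthonormal basis $\{u_i\}$ of $\mathcal H$ satisfies $\sum_iu_i(w)^2=1/(\pi h)$. Hence $\|\kappa\|_\infty\le h^{-1/2}\|\kappa\|_2$ on $\mathcal H$. Expanding in this basis and summing variances gives, uniformly in $\kappa,\kappa'\in\mathcal H$,

$$\langle\kappa,\kappa'\rangle_n-\langle\kappa,\kappa'\rangle=O_p(n^{-1/2}h^{-1})\,\|\kappa\|_2\|\kappa'\|_2, \tag{A.1}$$

$$\frac1n\sum_j(1-E)\,V_j\kappa(W_j)=O_p\{(nh)^{-1/2}\}\,\|\kappa\|_2, \tag{A.2}$$

whenever the $(V_j,W_j)$ are independent and identically distributed with $E(V_1^2)=O(1)$. By (A.2) and (3.1)(c), $\|\widehat f_X-E\widehat f_X\|_{(\ell)}\to0$ and $\|B-B_0\|_{(\ell)}\to0$ in probability. Here $B_0=1$ in the density problem and $B_0=f_X$ in regression.

If $\mathcal K\subset\mathcal H$ is nonrandom and has at most polynomially many elements, then whp

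$$|Z(\kappa)|\le C(n^{-1}\log n)^{1/2}\|\kappa\|_2\quad\text{for all }\kappa\in\mathcal K. \tag{A.3}$$

To see this, truncate $\xi_j$ at $n^{1/4}$. Whp this changes no observation, and it changes the means by $O(n^{-1})\|\kappa\|_2$. The summands then have variance at most $C\|\kappa\|_2^2$ and size at most $Cn^{3/8}\|\kappa\|_2$, so Bernstein's inequality applies.

For any real $v_1,\ldots,v_n$ and $x\in\mathcal I$,

$$\frac1n\sum_j(1+v_j)Y_jL(x-W_j)-\theta_0(x)B(x)=\frac1n\sum_jv_jY_jL(x-W_j)+Z\{L(x-\cdot)\}+\beta(x). \tag{A.4}$$

Finally, for real $\varphi\in L^2(\mathcal I)$, extended by zero, put $\kappa_\varphi(w)=\int\varphi(x)L(x-w)\,dx$. Then $\kappa_\varphi^{\rm Ft}=m\varphi^{\rm Ft}$, and $|m(t)|\asymp(1+|t|)^\alpha(1-h|t|)^s$ for $|t|<1/h$.

### A.2 The approximating quadratic form

**Lemma 1.** *Let $J$ and $J'$ be intervals with $|J||J'|\le4R$, where $R\ge1$. There are at most $17R$ real linear functionals of $F\in L^1(J)$ whose vanishing implies that $|\int_Je^{itx}F(t)\,dt|\le e^{-R}\int_J|F|$ for all $x\in J'$.*

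*Proof.* Let $t_0$ and $x_0$ be the midpoints, and put $N=\lceil e^2R\rceil$. Require that $\int_J(t-t_0)^je^{itx_0}F(t)\,dt=0$ for $0\le j<N$. Taylor expansion of $e^{i(t-t_0)(x-x_0)}$ leaves a remainder of at most $R^N/N!\le(eR/N)^N\le e^{-R}$. □

Let $0\le\omega\le1/(2h)$, and put $\Omega=h^{-1}-\omega$ and $d_\omega=|\mathcal I|\Omega/\pi$. Let $P_\Omega$ be the $L^2$ projection onto frequencies $|t|\le\Omega$. We need $\omega>0$ only for Theorem 2.

**Lemma 2.** *For large $n$ there are nonrandom linear spaces $\Phi\subset L^2(\mathcal I)$ and $\mathcal E=\{\kappa_\varphi:\varphi\in\Phi\}\subseteq\mathcal V\subset\mathcal H$ with the following properties.*

*(i) Both $\mathcal E$ and $\mathcal V$ have dimension $d_\omega+O\{(\log n)^3\}$.*

*(ii) Each $\varphi\in\Phi$ satisfies $\int\varphi=0$, $\int_{|t|>h^{-1}-2}|\varphi^{\rm Ft}|^2\le C\varepsilon_n\|\varphi\|_2^2$ and $\|\varphi\|_2\le Ch^{-s}\|\kappa_\varphi\|_2$.*

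*(iii) On $\mathcal E$ we have $\|\kappa\|_2\le C\|\kappa\|$.*

*(iv) For $x\in\mathcal I$ and $l\le\ell$, the $L^2$ distance from $P_\Omega L^{(l)}(x-\cdot)$ to $\mathcal V$ is at most $Cn^{-2}$.*

*Proof.* The quadratic form $(2\pi)^{-1}\int_{|t|\le\Omega}|\varphi^{\rm Ft}|^2$ on $L^2(\mathcal I)$ has eigenvalues in $(0,1)$, with sum $d_\omega$. Theorem 3 of Karnik *et al.* (2021) states that, for $0<y<1/2$, the number of eigenvalues in $(y,1-y)$ is at most

$$\frac2{\pi^2}\log(50d_\omega+25)\,\log\frac5{y(1-y)}+7.$$

Thus $O\{(\log n)^3\}$ of them lie in $(\varepsilon_n,1-\varepsilon_n)$. Taking $y=2^{-j}\varepsilon_n$ for $j\ge1$ shows that those not exceeding $\varepsilon_n$ have sum $o(1)$.

Let $\Phi_0$ be spanned by the eigenfunctions with eigenvalue at least $1-\varepsilon_n$, and $\Phi_1$ by those with eigenvalue exceeding $\varepsilon_n$. Both spaces have dimension $d_\omega+O\{(\log n)^3\}$. Obtain $\Phi$ from $\Phi_0$ by requiring that $\int\varphi=0$, and by imposing the $O\{(\log n)^2\}$ conditions of Lemma 1 which ensure that $|\varphi^{\rm Ft}(t)|\le\varepsilon_n\|\varphi\|_1$ for $\Omega-2\le|t|\le\Omega$. This gives the first two assertions of (ii). Put

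$$\mathcal V=\mathcal E+\{P_\Omega\kappa_\varphi:\varphi\in\Phi_1\ominus\Phi\}.$$

Define $\widetilde m(t)=h^s\{1+\min(|t|,h^{-1})\}^\alpha\max(1,h^{-1}-|t|)^s$. Then

$$h^s\le\widetilde m\le Ch^{-\alpha},\qquad \widetilde m(t+u)\le(1+|u|)^{\alpha+s}\,\widetilde m(t).$$

For $|t|\le h^{-1}-1$ we have $|m|\asymp\widetilde m$ and, almost everywhere, $|m'|\le C\widetilde m$. Hence, for $\varphi\in\Phi$,

$$h^{2s}\|\varphi\|_2^2\le\|\widetilde m\varphi^{\rm Ft}\|_2^2\le C\|\kappa_\varphi\|_2^2+Ch^{-2\alpha}\varepsilon_n\|\varphi\|_2^2.$$

The last term can be absorbed on the left. This completes (ii) and gives $\|\widetilde m\varphi^{\rm Ft}\|_2\le C\|\kappa_\varphi\|_2$. It also shows that $\varphi\mapsto\kappa_\varphi$ is injective on $\Phi$, so (i) follows.

Since $\varphi$ is supported in $\mathcal I$, $(\varphi^{\rm Ft})'$ is the convolution of $\varphi^{\rm Ft}$ with a fixed Schwartz function. Young's inequality and the bound on $\widetilde m(t+u)$ therefore give $\|\widetilde m(\varphi^{\rm Ft})'\|_2\le C\|\kappa_\varphi\|_2$.

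Let $\chi(t)$ equal 1 for $|t|\le h^{-1}-2$, equal 0 for $|t|\ge h^{-1}-1$, and be linear in between. Let $\kappa^\circ$ have transform $\chi m\varphi^{\rm Ft}$. By (ii), $\|\kappa_\varphi-\kappa^\circ\|_2=o(1)\|\kappa_\varphi\|_2$, and by Parseval's identity,

$$\int w^2\kappa^\circ(w)^2\,dw\le\|(\chi m\varphi^{\rm Ft})'\|_2^2\le C\|\kappa_\varphi\|_2^2.$$

So at least half of $\int\kappa_\varphi^2$ comes from a fixed compact set. On that set $\mu$ is bounded away from zero, which proves (iii).

For any $\varphi\in L^2(\mathcal I)$, decomposing along $\Phi$, $\Phi_1\ominus\Phi$ and $\Phi_1^\perp$ shows that $P_\Omega\kappa_\varphi$ is within $Ch^{-\alpha}\varepsilon_n^{1/2}\|\varphi\|_2$ of $\mathcal V$. Take $(-1)^l\varphi$ to be the $l$th derivative of a fixed smooth probability density, rescaled to a subinterval of $\mathcal I$ that has length $n^{-3}$ and contains $x$. Then $\|\varphi\|_2\le n^C$, and

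$$\|\kappa_\varphi-L^{(l)}(x-\cdot)\|_2\le n^{-3}\|L^{(l+1)}\|_2\le Cn^{-2}.$$

This proves (iv). □

From now on, orthogonality refers to $\langle\cdot,\cdot\rangle$ unless stated otherwise. Let $\Pi$ be the projection onto $\mathcal E$, and let $\{e_i\}$ be an orthonormal basis of $\mathcal E$. Put

$$\kappa_0=\sum_iZ(e_i)e_i,\qquad Q_\omega=n\|\kappa_0\|^2,$$

so that $\langle\kappa_0,\kappa\rangle=Z(\Pi\kappa)$. Let $\Sigma$ be the covariance matrix of the vector $(\xi e_i(W))_i$. The function $\tau(w)=E(\xi^2\,|\,W=w)/E(Y^2\,|\,W=w)$ is bounded away from zero and infinity, and equals $\tau$ in cases (I)–(III).

**Lemma 3.** *All eigenvalues of $\Sigma$ are at most $\sup\tau(w)$, and all but at most one are at least $\inf\tau(w)$. Moreover, $(Q_\omega-\mathrm{tr}\,\Sigma)/(2\,\mathrm{tr}\,\Sigma^2)^{1/2}\to N(0,1)$. In particular $\|\kappa_0\|=O_p\{(nh)^{-1/2}\}$. If $\sup|\tau(w)-\tau|\le\delta_n\to0$ then*

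$$Q_\omega=\tau\{d_\omega+(2d_\omega)^{1/2}N_n\}+O(\delta_n/h),\qquad N_n\to N(0,1). \tag{A.5}$$

*Proof.* The matrix $\Sigma$ equals the matrix with entries $\int\tau(w)e_i(w)e_j(w)\mu(w)\,dw$, minus a nonnegative definite matrix of rank at most one. This gives the first claim.

Let $z_j=(1-E)(\xi_je_i(W_j))_i$. By Lemma 2(iii), $\sum_ie_i^2\le C/h$, so $E|z_1|^4\le Ch^{-2}$. Hence

$$Q_\omega=\mathrm{tr}\,\Sigma+O_p(n^{-1/2}h^{-1})+\frac2n\sum_{i<j}z_i^{\rm T}z_j.$$

By Theorem 1 of Hall (1984) on degenerate $U$-statistics, the last term is asymptotically $N(0,2\,\mathrm{tr}\,\Sigma^2)$ provided that

$$\{\mathrm{tr}\,\Sigma^4+n^{-1}E(z_1^{\rm T}z_2)^4\}/(\mathrm{tr}\,\Sigma^2)^2\to0.$$

This ratio is $O(h+n^{-1}h^{-2})$. The remaining claims follow from Lemma 2(i). □

### A.3 Upper bound to the tilting distance

**Proposition 1.** *Assume* (3.2)*, and put $H_\omega=\omega h^{-2\alpha-2\ell}(h\omega)^{2s}$, with $H_0=0$. Suppose that $nb_n^2=O(h^{-1})$, and that $H_\omega=O(h^{-1+\epsilon_1})$ for some $\epsilon_1>0$. Then whp there is a feasible $p$ such that $\sum_j(np_j-1)^2=O_p(h^{-1})$ and*

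$$2D_\rho(p)\le Q_\omega+O_p\{nb_n^2+(1+H_\omega)(\log n)^C\}.$$

*Proof. Step 1: removing the noise.* The space $\mathcal V\ominus\mathcal E$ has dimension $O\{(\log n)^3\}$. By simultaneous diagonalization, write it as $\mathcal E_1\oplus\mathcal E_2$, orthogonally in both $\langle\cdot,\cdot\rangle$ and $L^2$, where

$$\|\kappa\|_2\le A\|\kappa\|\ \text{ on }\mathcal E_1,\qquad \|\kappa\|\le A^{-1}\|\kappa\|_2\ \text{ on }\mathcal E_2.$$

Then $\|\kappa\|_\infty\le Cn^{1/2}h^\eta\|\kappa\|$ on $\mathcal E\oplus\mathcal E_1$.

Suppose that $\mathcal A,\mathcal A'\subseteq\mathcal V$ are nonrandom subspaces and that $\|\kappa\|_\infty^2\le\Lambda\|\kappa\|^2$ on $\mathcal A$. Summing variances over orthonormal bases gives, uniformly on $\mathcal A\times\mathcal A'$,

$$\langle\kappa,\kappa'\rangle_n-\langle\kappa,\kappa'\rangle=O_p\{(n^{-1}\Lambda\dim\mathcal A')^{1/2}\}\,\|\kappa\|\|\kappa'\|.$$

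The random factor is $O_p(n^{-1/2}h^{-1})$ for the pair $(\mathcal E,\mathcal V)$, and is $\preceq h^\eta$ for $(\mathcal E_1,\mathcal E_1)$. Therefore $\|\kappa\|_n=\{1+o_p(1)\}\|\kappa\|$ uniformly on $\mathcal E\oplus\mathcal E_1$. By Markov's inequality, $\|\kappa\|_n\preceq\|\kappa\|$ and $|Z(\kappa)|\preceq n^{-1/2}\|\kappa\|$ uniformly on $\mathcal V\ominus\mathcal E$. It follows that

$$Z_0(\kappa)\equiv Z(\kappa)-\langle\kappa_0,\kappa\rangle_n=Z(\kappa-\Pi\kappa)+\langle\kappa_0,\kappa\rangle-\langle\kappa_0,\kappa\rangle_n \tag{A.6}$$

satisfies $|Z_0(\kappa)|\preceq n^{-1/2}\|\kappa\|$ uniformly on $\mathcal V$.

Let $\kappa_1\in\mathcal E\oplus\mathcal E_1$ solve $\langle\kappa_1,\kappa\rangle_n=Z_0(\kappa)$ for all $\kappa\in\mathcal E\oplus\mathcal E_1$. Then $\|\kappa_1\|_n\preceq n^{-1/2}$ and $\|\kappa_1\|_\infty\preceq h^\eta$. Also $\langle\kappa_1,\kappa_0\rangle_n=\|\kappa_0\|^2-\|\kappa_0\|_n^2=o_p(n^{-1})$. Hence

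$$\big|\,n\|\kappa_0+\kappa_1\|_n^2-Q_\omega\big|\preceq1. \tag{A.7}$$

*Step 2: the residual.* Put $Z_1(\kappa)=Z_0(\kappa)-\langle\kappa_1,\kappa\rangle_n$ and $r_n(x)=Z_1\{L(x-\cdot)\}$. We claim that

$$\|r_n\|_{(\ell)}\preceq n^{-1/2}(1+H_\omega)^{1/2}. \tag{A.8}$$

By (A.1) and (A.2), $|Z_1(\kappa)|=O_p(1)\|\kappa\|_2$ uniformly on $\mathcal H$. Errors of size $n^{-2}$ in $L^2$ can therefore be ignored. So we may restrict $x$ to a grid of spacing $n^{-3}$ and, by Lemma 2(iv), replace $L^{(l)}(x-\cdot)$ by $\kappa+\kappa'$. Here $\kappa\in\mathcal V$ has $\|\kappa\|_2\le CA$, and $\kappa'=(1-P_\Omega)L^{(l)}(x-\cdot)$ has $\|\kappa'\|_2^2\le CH_\omega$.

The functional $Z_1$ vanishes on $\mathcal E\oplus\mathcal E_1$. By Lemma 2(iii), $\Pi$ is bounded in $L^2$. The component of $\kappa$ in $\mathcal E_2$ thus has $L^2$ norm at most $CA$, and so has $\|\cdot\|$-norm at most $C$. This gives $|Z_1(\kappa)|\preceq n^{-1/2}$.

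For $\kappa'$, use (A.6), applying (A.3) to $\kappa'-\Pi\kappa'$ and (A.1) to the other terms. This gives $|Z_1(\kappa')|\preceq(H_\omega/n)^{1/2}$ uniformly on the grid, and proves (A.8).

*Step 3: entering $\mathcal S$.* We adapt the construction at (A.21) of CDH. Choose a smooth $u$, with compact support in $\{f_X>0\}$, such that $\|u/B_0-\gamma\|_{(\ell)}<\delta_0/3$. The function $\zeta(w)=E\{u(w-U)\}/\mu(w)$ is bounded, because $|u|\le Cf_X$. The mean of $\widehat u(x)=\langle\zeta,L(x-\cdot)\rangle_n$ is $(K_h*u)(x)$, so $\|\widehat u-u\|_{(\ell)}=o_p(1)$ by (A.2). Put

$$\lambda=C_1b_n+n^{-1/2}(1+H_\omega)^{1/2}(\log n)^{C_2},\qquad v_j=Y_j\,(\lambda\zeta-\kappa_0-\kappa_1)(W_j).$$

Then $\lambda=O\{(nh)^{-1/2}\}$, $\|\kappa_0\|_\infty=O_p(n^{-1/2}h^{-1})$ and $\max_j|v_j|=o_p(1)$.

Take $p_j$ proportional to $1+v_j$. By (A.4), $\widehat\theta(\cdot\,|\,p)$ is a positive multiple of $\theta_0+(\lambda\widehat u+r_n+\beta)/B$. If $C_1$ and $C_2$ are large, (A.8) and (3.2) show that $p$ is feasible whp.

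*Step 4: the cost.* By (A.2), $\langle\zeta,\kappa_0\rangle_n=Z(\Pi\zeta)+O_p\{(nh)^{-1}\}=O_p(n^{-1/2})$. Also $|\langle\zeta,\kappa_1\rangle_n|\preceq n^{-1/2}$. With (A.7), and for large $C_2$, this gives $\sum_jv_j^2=Q_\omega+O_p(n\lambda^2)$.

For each of the three parts of $v_j$, bound the sum of absolute cubes by the maximum times the sum of squares. The part from $\kappa_0$ contributes $O_p(n^{-1/2}h^{-2}\max_j|Y_j|)=o_p(1)$, and the others contribute $o_p(n\lambda^2)$.

Finally, $np_j-1=(v_j-\bar v)/(1+\bar v)$, where $\bar v=O_p\{(nh)^{-1/2}\}$. Normalization therefore increases the sum of squares by at most $O_p(n^{-1/2}h^{-3/2})=o_p(1)$, and the sum of absolute cubes by at most a constant factor. Since $2\Gamma(v)=v^2+O(|v|^3)$ near zero, the proposition follows. □

### A.4 Lower bound to the tilting distance

Take $\omega=0$, and put

$$R=\max\{h^{-\nu},(\log n)^2\},\qquad \lambda_0=(R/n)^{1/2}(\log n)^2=o\{(nh)^{-1/2}\}.$$

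A *cell* is a dyadic subinterval of $\mathcal I$ of length at least $4Rh$. For a cell $J$, let $\varphi_J$ be a fixed infinitely differentiable probability density, rescaled to be supported in $J$. Put $\Psi_J=|J|^{\alpha+1/2}\varphi_J$, so that $\|\kappa_{\Psi_J}\|_2\le C$. Given $p$, define

$$v_j=np_j-1,\qquad S(\varphi)=\frac1n\sum_jv_jY_j\kappa_\varphi(W_j),\qquad M(p)=\max_J|S(\Psi_J)|.$$

**Proposition 2.** *Assume* (3.3)*. Then whp, for all feasible $p$ and all $\lambda\in[\lambda_0,(nh)^{-1/2}]$,*

$$2D_\rho(p)\ge Q_0+n\lambda M(p)-Cn(\lambda^2+\lambda_0b_n).$$

The proof uses a Whitney decomposition about the turning points of the tilted curve. Decompositions of this kind were used to count eigenvalues by Israel (2015).

*Proof. Step 1: consequences of the shape.* Let $p$ be feasible. Put $F=B\{\widehat\theta(\cdot\,|\,p)-\theta_0\}$ and $G=F/(Bw_0)$. By (A.4),

$$\int\varphi F=S(\varphi)+Z(\kappa_\varphi)+\int\varphi\beta. \tag{A.9}$$

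By (3.3), $G$ has at most $k$ monotone pieces. Call a cell *good* if it and its two neighbours of the same length lie in a single piece, and *bad* otherwise. There are at most $3(k+1)$ bad cells of each length, and each maximal good cell has a bad parent. So the maximal good cells, together with the bad cells of smallest length, form a partition $\mathcal P$ of $\mathcal I$ into $O(\log n)$ cells. This partition and its labels are determined by the positions of the break points relative to the finest dyadic grid. Thus $\mathcal P$ belongs to a nonrandom list of at most $n^C$ labelled partitions.

On a good cell $J$, the function $G$ lies between its weighted means $\int\varphi_{J'}F/\int\varphi_{J'}Bw_0$ over the two neighbours $J'$. Monotonicity also gives $\int_J|G'|\le2\sup_J|G|$. Whp, $Bw_0$ is bounded away from zero and is bounded in $C^1(\mathcal I)$. Hence (A.9) and (A.3) give

$$\sup_J|G|+\int_J|F'|\le C|J|^{-\alpha-1/2}\{M(p)+\lambda_0+b_n\}\quad\text{for good }J. \tag{A.10}$$

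Since $\|L'\|_\infty\le Ch^{-\alpha-2}\le Cn^{1/2}$, we also have whp that $|F'|\le n$ on $\mathcal I$, for every $p$.

*Step 2: a large subspace with small primitives.* For $\varphi\in\Phi$, put $\psi(x)=\int_{-\infty}^x\varphi$. By Lemma 2(ii), $\psi$ vanishes outside $\mathcal I$, $\psi^{\rm Ft}(t)=\varphi^{\rm Ft}(t)/(it)$, and $\int|\psi^{\rm Ft}|\le C\|\varphi\|_2\le Ch^{-s}\|\kappa_\varphi\|_2$.

For each $\mathcal P$ in the list we construct a subspace $\Phi_{\mathcal P}\subseteq\Phi$, of codimension $O(R\log n)$, on which

$$\sup_J|\psi|\le\begin{cases}CR^{1/2}|J|^{\alpha+1/2}\|\kappa_\varphi\|_2&\text{for good }J\in\mathcal P,\\ n^{-3}\|\kappa_\varphi\|_2&\text{for bad }J\in\mathcal P.\end{cases} \tag{A.11}$$

Start from $\psi(x)=(2\pi)^{-1}\int e^{itx}\psi^{\rm Ft}(t)\,dt$. Call a contribution *negligible* if it is at most $C\varepsilon_n^{1/2}h^{-s}\|\kappa_\varphi\|_2$. By Lemma 2(ii), the contribution from $|t|>1/h$ is negligible.

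A bad cell of $\mathcal P$ has length less than $8Rh$. By Lemma 1, $O(R)$ linear conditions make the contribution from $[-1/h,1/h]$ negligible throughout that cell.

For a good cell of length $\delta$, Lemma 1 shows that $O(R)$ conditions do the same for the three intervals given by $|t|\le R/\delta$ and $h^{-1}-R/\delta\le|t|\le h^{-1}$. Put $s'=\max(s,\alpha+1)$. By the Cauchy–Schwarz inequality, the square of the remaining contribution is at most $C\|\kappa_\varphi\|_2^2$ times

$$\int_{R/\delta}^{h^{-1}-R/\delta}\frac{dt}{t^{2\alpha+2}(1-ht)^{2s'}}\le C\Big(\frac\delta R\Big)^{2\alpha+1}+CR\,\delta^{2\alpha+1}\,\frac{(\delta/h)^{2(s'-\alpha-1)}}{R^{2s'}}\le CR\,\delta^{2\alpha+1}.$$

The first inequality comes from splitting the integral at $1/(2h)$. The second uses $R^{s'}\ge h^{-\nu s'}=h^{-(s'-\alpha-1)}$. This proves (A.11).

*Step 3: a dual direction.* Let $\mathcal E_{\mathcal P}=\{\kappa_\varphi:\varphi\in\Phi_{\mathcal P}\}$, with projection $\Pi_{\mathcal P}$, and put $\kappa_{\mathcal P}=\Pi_{\mathcal P}\kappa_0$. Now let $\varphi$ denote the element of $\Phi_{\mathcal P}$ with $\kappa_\varphi=\kappa_{\mathcal P}$, and let $\psi$ be its primitive.

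Apply (A.3) to orthonormal bases of the spaces $\mathcal E\ominus\mathcal E_{\mathcal P}$, and to the functions $\Pi_{\mathcal P}\kappa_{\Psi_J}$. Whp, for all $\mathcal P$ and $J$,

$$n\|\kappa_{\mathcal P}\|^2\ge Q_0-CR(\log n)^2,\qquad |\langle\kappa_{\mathcal P},\kappa_{\Psi_J}\rangle|\le\lambda_0. \tag{A.12}$$

Evaluation of the primitive at $x$ is a linear functional on $\mathcal E_{\mathcal P}$. If $q_{\mathcal P,x}$ is its nonrandom representer, then $\psi(x)=Z(q_{\mathcal P,x})$. For $x$ in a good cell $J\in\mathcal P$, (A.11) and Lemma 2(iii) give $\|q_{\mathcal P,x}\|_2\le CR^{1/2}|J|^{\alpha+1/2}$. Apply (A.3) on a grid of spacing $h^{2s}n^{-6}$, and interpolate using $|\psi(x)-\psi(y)|\le|x-y|^{1/2}\|\varphi\|_2$. Whp, for all $\mathcal P$,

$$\sup_J|\psi|\le C(n^{-1}R\log n)^{1/2}|J|^{\alpha+1/2}\quad\text{for good }J\in\mathcal P. \tag{A.13}$$

The powers of $|J|$ in (A.10) and (A.13) cancel. Integrate by parts and sum over the $O(\log n)$ cells of the partition generated by $p$. For large $n$,

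$$\Big|\int\varphi F\Big|=\Big|\int\psi F'\Big|\le\tfrac12\lambda_0\{M(p)+\lambda_0+b_n\}+n^{-1}.$$

Similarly $|\int\varphi\beta|=|\int\psi\beta'|\le C\lambda_0b_n$. Since $Z(\kappa_{\mathcal P})=\|\kappa_{\mathcal P}\|^2$, (A.9) yields

$$-S(\varphi)\ge\|\kappa_{\mathcal P}\|^2-\tfrac12\lambda_0M(p)-C(\lambda_0^2+\lambda_0b_n). \tag{A.14}$$

*Step 4: duality.* Choose $\Psi=\pm\Psi_J$ such that $S(\Psi)=M(p)$, and put $y_j=Y_j(\lambda\kappa_\Psi-\kappa_{\mathcal P})(W_j)$. Uniformly in $p$ and $\lambda$, we have $\|\lambda\kappa_\Psi-\kappa_{\mathcal P}\|_2=O_p\{(nh)^{-1/2}\}$. So (A.1) and (A.12) give

$$\sum_jy_j^2\le n\|\kappa_{\mathcal P}\|^2+Cn\lambda^2+o_p(1),\qquad \sum_j|y_j|^3=O_p\big(n^{-1/2}h^{-2}\max_j|Y_j|\big)=o_p(1).$$

The convex conjugate of $\Gamma$ is $y^2/2+O(|y|^3)$ near zero. Thus $\Gamma(v)\ge vy-y^2/2-C|y|^3$ for all $v\ge-1$ and all small $y$. Summing over $j$,

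$$2D_\rho(p)\ge2n\{\lambda M(p)-S(\varphi)\}-n\|\kappa_{\mathcal P}\|^2-Cn\lambda^2-o_p(1).$$

Now substitute (A.14) and (A.12), and use $n\lambda^2\ge R(\log n)^4$. □

### A.5 Proofs of Theorems 1 and 2

Propositions 1 and 2, with $\omega=0$ and $\lambda=\lambda_0$, give

$$2\widehat D=Q_0+O_p\{nb_n^2+h^{-\nu}(\log n)^C\}. \tag{A.15}$$

By (3.4) and (3.1)(e), the remainder is $o_p(h^{-1})$. It is $o_p(h^{-1/2})$ when $\nu<1/2$. The two limits in Theorem 1 follow from (A.5) with $\delta_n=0$. The claim about the test follows because $\widehat\tau=\tau+O_p(n^{-1/2})$, and $(\chi^2_{d,\alpha_0}-d)/(2d)^{1/2}$ converges to the corresponding normal quantile.

In Theorem 2 we have $\nu>1/2$, and the upper bound follows from (A.15) and (A.5). For the lower bound we may suppose that $\nu-\epsilon_1>1/2$. Take $\omega=h^{-\nu+\epsilon_1/2}$. Since $s(1-\nu)=\alpha+1$, we have $H_\omega=\omega h^{s\epsilon_1}$. Proposition 1 and (A.5) then give

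$$2\tau^{-1}\widehat D\le d-|\mathcal I|\omega/\pi+o_p(\omega),$$

as required. □

### A.6 Proof of Theorem 3

Part (i) follows from Proposition 1, with $\omega=0$, and (A.5).

In part (ii), a vector that is feasible for $\mathcal I$ is feasible for $\mathcal F$. So Theorem 1, applied on $\mathcal F$, gives $2\pi h\widehat D\ge|\mathcal F|-o_p(1)$.

Conversely, let $\mathcal F'$ be the set of points of $\mathcal I$ within a fixed small distance of $\mathcal F$. Let $p$ be given by Proposition 1, applied on $\mathcal F'$ with $\omega=0$. By the Cauchy–Schwarz inequality and (A.1),

$$\sup_{x\in\mathcal I}|\widehat\theta'(x\,|\,p)-\widehat f_X'(x)|\le\Big\{\frac1n\sum_j(np_j-1)^2\Big\}^{1/2}\sup_x\|L'(x-\cdot)\|_n=O_p\{(nh)^{-1/2}A\}=o_p(1).$$

Now $\widehat f_X'\to f_X'$ uniformly on $\mathcal I$, in probability, and $f_X'$ is bounded away from zero on $\mathcal I\setminus\mathcal F'$. So $p$ is feasible for $\mathcal I$ whp, and $2\pi h\widehat D\le|\mathcal F'|+o_p(1)$. Let $\mathcal F'$ shrink to $\mathcal F$. □

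### A.7 Proof of Theorem 4

Put $\lambda=n^{-1/2}h^{-1/4}$. Under the perturbed curve,

$$\beta=a_n\Delta B_0+o(a_n+\lambda)\ \text{ in }C^1(\mathcal I),\qquad \sup|\tau(w)-\tau|=O(a_n),\qquad \widehat\tau=\tau+O_p(n^{-1/2}+a_n).$$

If $a_n=o(\lambda)$, then $nb_n^2=o(h^{-1/2})$ and $a_n/h\to0$. The proof of Theorem 1 then applies.

Suppose instead that $a_n/\lambda\to\infty$. Choose fixed dyadic intervals $J_1$ and $J_2$, with $J_1$ to the left, such that $\min_{J_1}\Delta>\max_{J_2}\Delta$. By (A.9), uniformly in feasible $p$,

$$\frac{\int\varphi_{J_i}F}{\int\varphi_{J_i}B}=a_n\frac{\int\varphi_{J_i}\Delta B_0}{\int\varphi_{J_i}B_0}+o_p(a_n)+O\{M(p)\}.$$

Monotonicity makes the left-hand side no larger for $i=1$ than for $i=2$. Therefore, whp, $M(p)\ge a_n/C$ for all feasible $p$.

Since $\lambda_0=o(\lambda)$, $\lambda=o(a_n)$ and $b_n=O(a_n)$, Proposition 2 gives $2\widehat D\ge Q_0+n\lambda a_n/C$ whp. By (A.5), $Q_0$ differs from the critical point in (2.4) by $O_p(h^{-1/2}+a_n/h)$, which is $o_p(n\lambda a_n)$. So the power converges to 1. □

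### A.8 Proof of Theorem 5

Conditions (3.2) and (3.3) hold, with $k=1$ and $w_0=1$. Compare Proposition 1, for $\omega=0$, with Proposition 2, for $p=\widehat p$ and $\lambda=\lambda_0+b_n$. The term $Q_0$ cancels, leaving

$$n\lambda M(\widehat p)=O_p\{n\lambda^2+(\log n)^C\}.$$

Hence $M(\widehat p)=O_p\{(nh^\nu)^{-1/2}(\log n)^C+b_n\}$. The only break points are the ends of $\mathcal I$, so $\mathcal I'$ is covered by good cells of a fixed length. The theorem now follows from (A.10). □

## References

Benjrada, M. E., Durot, C. and Lando, T. (2026). Inference for concave distribution functions under measurement error. arXiv:2601.04906.

Carolan, C. and Dykstra, R. (1999). Asymptotic behavior of the Grenander estimator at density flat regions. *Canadian Journal of Statistics*, **27**, 557–566.

Carroll, R. J., Delaigle, A. and Hall, P. (2011). Testing and estimating shape-constrained nonparametric density and regression in the presence of measurement error. *Journal of the American Statistical Association*, **106**, 191–202.

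Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *Journal of the American Statistical Association*, **83**, 1184–1186.

Du, P., Parmeter, C. F. and Racine, J. S. (2013). Nonparametric kernel regression with multiple predictors and multiple shape constraints. *Statistica Sinica*, **23**, 1347–1371.

Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Annals of Statistics*, **21**, 1900–1925.

Fan, J., Zhang, C. and Zhang, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. *Annals of Statistics*, **29**, 153–193.

Goldstein, L., Nourdin, I. and Peccati, G. (2017). Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. *Annals of Applied Probability*, **27**, 1–47.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *Journal of Multivariate Analysis*, **14**, 1–16.

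Hall, P. and Huang, L. S. (2001). Nonparametric kernel regression subject to monotonicity constraints. *Annals of Statistics*, **29**, 624–647.

Han, Q., Sen, B. and Shen, Y. (2022). High-dimensional asymptotics of likelihood ratio tests in the Gaussian sequence model under convex constraints. *Annals of Statistics*, **50**, 376–406.

Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. *Annals of Statistics*, **37**, 1079–1111.

Israel, A. (2015). The eigenvalue distribution of time-frequency localization operators. arXiv:1502.04404.

Karnik, S., Romberg, J. and Davenport, M. A. (2021). Improved bounds for the eigenvalues of prolate spheroidal wave functions and discrete prolate spheroidal sequences. *Applied and Computational Harmonic Analysis*, **55**, 97–128. arXiv:2006.00427.

Landau, H. J. and Pollak, H. O. (1962). Prolate spheroidal wave functions, Fourier analysis and uncertainty III. *Bell System Technical Journal*, **41**, 1295–1336.

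Meister, A. (2009). On testing for local monotonicity in deconvolution problems. *Statistics and Probability Letters*, **79**, 312–319.

Schmidt-Hieber, J., Munk, A. and Dümbgen, L. (2013). Multiscale methods for shape constraints in deconvolution: Confidence statements for qualitative features. *Annals of Statistics*, **41**, 1299–1328.

Stefanski, L. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics*, **21**, 169–184.
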